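# GRADIENT BOUNDS IN A QUASILINEAR PARABOLIC OPTIMAL CONTROL PROBLEM WITH ROUGH COEFFICIENTS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study bounded states of the uniformly parabolic equation $\partial_t y-\sum_i\partial_i[\lambda_i(y,v_0)\partial_i y]+\sum_i B_i(y,v_1)\partial_i y=f(x,t,v_2)$, where $B_i$ and $f$ are bounded and the conductivities $\lambda_i$ may be distinct. If the $\lambda_i$ are merely continuous in $y$, then $\nabla y$ is continuous inside the domain, although it can be unbounded at a flat insulated boundary. If they are merely measurable, the component of the flux along $\nabla y$ is locally Hölder continuous on an open set outside which $\nabla y=0$ almost everywhere. If the $\lambda_i$ have cosine coefficients $k^{-\tau}v_{ik}$ with $\|v_0\|_{l_2}\le R_0$ and $\tau\ge 1/2$, then $|\nabla y|\le e^{C(1+R_0^2)}$ in the interior. An example in each dimension $n\ge2$ shows that this growth is optimal for $\tau=1/2$, and that no general bound exists for $\tau<1/2$.

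**AMS Subject Classification:** 35B65, 35K59, 35R05, 49J20

**Key Words:** control in coefficients, quasilinear parabolic equation, gradient estimate, partial regularity

## 1. Introduction

Heat conduction in an anisotropic body over a wide range of temperatures leads to control problems in which the conductivities are unknown functions of the state. Farag, Talaat and Kamal [1] take the controls from balls of $l_2$. Their stability estimate rests on a gradient bound that is uniform in the control, which they quote under the hypothesis that $\partial\lambda_i/\partial y$ is bounded. A ball of $l_2$ does not by itself exclude rapid oscillation, and oscillation is the source of the known counterexamples for controls in coefficients [2]. We ask whether the radius of the ball alone controls the gradient, and at what rate.

Linear theory bounds the gradient under Dini-type conditions on the coefficients [3], and continuity in $x$ is not sufficient [4]. When all the $\lambda_i$ coincide, Kirchhoff's substitution gives an equation in nondivergence form, to which the classical theory for continuous coefficients applies. There is no such substitution for distinct $\lambda_i$. Conductivities with one jump have been studied as free boundary problems. For stationary anisotropic problems, partial regularity is proved in [5] and a Lipschitz bound in the plane in [6]. For the isotropic parabolic problem, Kriventsov and Soria-Carro [7] prove that flat interfaces are smooth. Building on [8], they also show that a large jump can destroy the Lipschitz bound.

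In this work the conductivity is an arbitrary measurable, symmetric, uniformly elliptic matrix function of the state. We bound the interior gradient by $C^{1+N}$, where $N$ counts the dyadic scales at which adjacent averages of the conductivity differ appreciably (Theorem 3.1). This gives gradient continuity for continuous conductivities and the sharp bound on balls of $l_2$ (Theorem 5.1). Partial regularity holds with no condition on $N$ (Theorem 4.1). We use the compactness method of [9], improvement of flatness as in [7, 10], and the smoothness of laminates [11]. The new point is to approximate the state by exact one-dimensional solutions, with estimates that involve no regularity of the conductivity.

## 2. Formulation of the Problem

Let $D\subset\mathbb R^n$ be a bounded smooth domain with exterior normal $\nu$, and put $\Omega=D\times(0,T]$, $S=\partial D\times(0,T]$. The state system of [1] is

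$$\begin{gathered}\partial_t y-\sum_{i=1}^n\partial_i[\lambda_i(y,v_0)\partial_i y]+\sum_{i=1}^nB_i(y,v_1)\partial_i y=f(x,t,v_2)\ \text{ in }\Omega,\\ y(x,0)=\phi(x),\qquad \sum_{i=1}^n\lambda_i(y,v_0)\partial_i y\cos(\nu,x_i)=g\ \text{ on }S.\end{gathered}\tag{1}$$

We impose the restrictions

$$0<\nu_0\le\lambda_i\le\mu_0,\qquad |B_i|,|f|\le\mu_1,\qquad r_1\le y\le r_2,\qquad \|v_0\|_{l_2}\le R_0.\tag{2}$$

We do not require $B_i$ or $r_1$ to be positive. Our estimates hold for every weak solution, so neither uniqueness nor the cost functional plays a role. Since we shall rotate the axes, we consider the more general equation

$$\partial_t y-\operatorname{div}(A(y)\nabla y)+B\cdot\nabla y=f.\tag{3}$$

**Assumption 2.1.** The matrix function $A(s)$, $s\in\mathbb R$, is Borel and symmetric, and $\nu_0I\le A\le\mu_0I$. We call it the *law*.

**Assumption 2.2.** $B$ and $f$ are bounded measurable functions of $z=(x,t)$.

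Let $K_r(x_0)$ be a ball and $Q_r(z_0)=K_r(x_0)\times(t_0-r^2,t_0]$. The centre is omitted when it is $0$. We write $\|u\|_Q$ for the root mean square of $u$ over $Q$. Hölder norms refer to the distance $d(z,z_0)=\max(|x-x_0|,|t-t_0|^{1/2})$. Unless stated otherwise, $C$ depends only on $n,\nu_0,\mu_0$ and, where they occur, on $\alpha$ and $M$.

**Definition 2.1.** A *solution* in a cylinder $Q$ is a function with $y,\nabla y\in L_2(Q)$ that satisfies (3) in distributions.

Suppose that $|B|,|f|\le M$. By the De Giorgi–Nash theorem [12, Ch. III], solutions are continuous, and for some $\gamma\in(0,1)$

$$\operatorname*{osc}_{Q_r(z)}y\le C(r/R)^\gamma\Big(\min_c\|y-c\|_{Q_R(z)}+MR^2\Big),\qquad 2r\le R\le1.\tag{4}$$

Recall that $\nabla y=0$ a.e. on the preimage under $y$ of any null set, and that

$$\operatorname{div}(A(y)\nabla y)=\sum_{i,j}\partial_i\partial_j\int_0^yA_{ij}(s)\,ds.\tag{5}$$

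Weak-* convergence of laws implies locally uniform convergence of their primitives. Hence one may pass to the limit in (5) when the laws converge weakly-* and the solutions converge locally uniformly.

**Definition 2.2.** Put $a(s,p)=A(s)p\cdot p/|p|^2$ for $p\ne0$, and $a(s,0)=\nu_0$. The *normal flux* of $y$ is
$$P=a(y,\nabla y)\nabla y.$$

It is the projection of $A(y)\nabla y$ on the direction of $\nabla y$. We have $\nabla y=P/a(y,P)$.

**Definition 2.3.** The *planar solution* $Y=Y_{c,p}(x)$ with slope $p\in\mathbb R^n$ is defined by
$$\int_c^{Y}a(s,p)\,ds=p\cdot x.$$
The *excess* of $y$ is $E(z,r)=\min_{c,p}\|y-Y_{c,p}\|_{Q_r(z)}$.

The function $Y_{c,p}$ solves (3) with $B=0$, $f=0$, and its normal flux is $p$. A translate of a planar solution is a planar solution with the same slope. The minimum exists by Lemma 3.1 below.

**Definition 2.4.** Put
$$\rho_A(h)=\sup_s\Big|\frac1h\int_s^{s+h}A-\frac1h\int_{s-h}^sA\Big|,$$
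and let $N_\delta(A)$ be the number of integers $j\ge0$ with $\rho_A(2^{-j})>\delta$.

Finally, the function $(y(x_0+rx,t_0+r^2t)-c)/\sigma$ solves (3) with

$$\tilde A(s)=A(c+\sigma s),\qquad \tilde B=rB,\qquad \tilde f=r^2f/\sigma.\tag{6}$$

This scaling maps planar solutions of slope $p$ to planar solutions of slope $rp/\sigma$, and $\rho_{\tilde A}(h)=\rho_A(\sigma h)$.

## 3. The Regularity Theorem

We first show that planar solutions depend on their parameters as affine functions do.

**Lemma 3.1.** *For $Y=Y_{c,p}$ and $Y'=Y_{c',p'}$,*
$$|Y(x)-Y'(x)|\le C(|c-c'|+|p-p'||x|),\qquad |c-c'|+r|p-p'|\le C\|Y-Y'\|_{K_r}.$$
*If laws converge weakly-\* and the parameters converge, the planar solutions converge locally uniformly.*

*Proof.* Assume $|p|\ge|p'|$ and put $u=\int_Y^{Y'}a(s,p)\,ds$, so that $|u|$ is comparable to $|Y-Y'|$. Then
$$u=\int_c^{c'}a(s,p)\,ds+\int_{c'}^{Y'}[a(s,p)-a(s,p')]\,ds+(p'-p)\cdot x.\tag{7}$$
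If $p'=0$, the middle term vanishes and both inequalities follow. Otherwise let $e,e'$ be the directions of $p,p'$. We have
$$|a(s,p)-a(s,p')|\le2\mu_0|e-e'|,\qquad |p||e-e'|\le2|\kappa p'-p|\quad(\kappa>0).$$
Since $|Y'-c'|\le|p'||x|/\nu_0$, the middle term of (7) is at most $C|p-p'||x|$. This proves the first inequality.

Next, $\nabla u=\kappa p'-p$, where $\kappa=a(Y',p)/a(Y',p')$ lies in the interval
$$I=\{\kappa\ge\nu_0/\mu_0:\ |\kappa-1|\le2\mu_0|e-e'|/\nu_0\}.$$
For every $\kappa\in I$,
$$|p-p'|\le|\kappa p'-p|+|\kappa-1||p'|\le C|\kappa p'-p|.$$
Thus $\nabla u$ takes its values in a segment at distance at least $|p-p'|/C$ from the origin. In some fixed direction the derivative of $u$ is therefore at least $|p-p'|/C$. Hence $r|p-p'|\le C\|u\|_{K_r}$, and (7) then bounds $|c-c'|$.

For fixed $c,p$, the last assertion follows from the convergence of the primitives. The first inequality allows the parameters to vary. ∎

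The next lemma holds for every law.

**Lemma 3.2.** *There is $C_0=C_0(n,\nu_0,\mu_0)$ with the following property. For each $\theta\in(0,1/8]$ there is $\varepsilon\in(0,1)$, independent of $A$, such that if $y$ is a solution in $Q_1$, $|p|=1$, $0<\eta\le\varepsilon$ and*
$$\|y-Y_{c,p}\|_{Q_1}\le\eta,\qquad \|B\|_\infty+\|f\|_\infty\le\varepsilon\eta,$$
*then $E(0,\theta)\le C_0\theta^2\eta$.*

*Proof.* We may take $c=0$ and $p=e_n$. Suppose that the assertion fails along a sequence with $\varepsilon_k\to0$. We omit the index $k$ in the first step.

*Step 1: compactness.* Let $\Lambda(s)=\int_0^sA_{nn}$ and $H=\Lambda^{-1}$, so that $Y=H(x_n)$. Define $u,w$ by
$$\Lambda(y)=x_n+\eta u,\qquad y=Y+\eta w.$$
Then $|u|$ and $|w|$ are comparable and $\|w\|_{Q_1}\le1$. Put $G=(A/A_{nn})\circ H$, and let $\Phi$ be a primitive of $G$. Since $G_{nn}=1$, formula (5) gives
$$\partial_tw=\sum_{i,j}\partial_i\partial_j\frac{\Phi_{ij}(x_n+\eta u)-\Phi_{ij}(x_n)}{\eta}+F,\qquad |F|\le C\varepsilon(1+|\nabla u|).\tag{8}$$
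In each mixed term we differentiate first in the variable other than $x_n$. This yields
$$\partial_tw=\partial_n\Big(\partial_nu+2\sum_{j<n}G_{nj}\partial_ju\Big)+\sum_{i,j<n}\partial_i(G_{ij}\partial_ju)+F,\tag{9}$$
with $G$ evaluated at $x_n+\eta u$. The right side is in divergence form, with a bounded matrix whose symmetric part is $G\ge(\nu_0/\mu_0)I$.

We have $u=\partial_w\Psi(x_n,w)$, where $\Psi=\eta^{-2}\int_Y^{Y+\eta w}(\Lambda(s)-x_n)\,ds$ lies between $\nu_0w^2/2$ and $\mu_0w^2/2$. Test (9) with $\zeta^2u$, where $\zeta$ is a cutoff, and use the chain rule in time as in [13]. We obtain $\|\nabla u\|_{Q_{3/4}}\le C$. Consequently $\partial_tw$ is bounded in $L_2(H^{-1})$ on $Q_{3/4}$.

Let $\Delta_h$ denote the increment in time by $h$, and let $\chi\in C_0^\infty(K_{3/4})$ equal $1$ on $K_{1/2}$. Since $(\Delta_hu)^2\le\mu_0\,\Delta_hu\,\Delta_hw$,
$$\iint\chi^2(\Delta_hu)^2\le\mu_0\,h\,\|\partial_tw\|_{L_2(H^{-1})}\|\chi^2\Delta_hu\|_{L_2(H^1)}\le Ch.$$
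Along a subsequence, therefore, $u_k\to u$ in $L_2(Q_{1/2})$ and $\nabla u_k\rightharpoonup\nabla u$. We may also assume that $G_k\to\bar G$ and $H_k'\to m$ weakly-*. Here $1/\mu_0\le m\le1/\nu_0$.

*Step 2: the limit equation.* If $\varphi_k'\to\psi$ weakly-* in $L_\infty(\mathbb R)$, then
$$\frac{\varphi_k(x_n+\eta_ku_k)-\varphi_k(x_n)}{\eta_k}\rightharpoonup\psi(x_n)u\quad\text{in }L_2(Q_{1/2}).$$
Indeed, the left side is uniformly Lipschitz in $u_k$. By approximation with simple functions it suffices to take $u_k$ equal to a constant $b$. The quotient is then $\int_0^b\varphi_k'(x_n+\eta_ks)\,ds$, which tends weakly-* to $b\psi(x_n)$.

Applying this to $H_k$ and $\Phi_k$ in (8), we obtain
$$m\,\partial_tu=\partial_nq+\sum_{i,j<n}\bar G_{ij}\partial_i\partial_ju,\qquad q=\partial_nu+2\sum_{j<n}\bar G_{nj}\partial_ju.\tag{10}$$
The coefficients depend only on $x_n$.

*Step 3: regularity of the limit.* Let $\partial^l$ denote any derivative in $x_1,\dots,x_{n-1},t$. After mollification in these variables, each $U=\partial^lu$ solves (10). Caccioppoli's inequality bounds $\nabla U$ by $U$ locally in $L_2$. Applied to $U_t$, it gives $\|\zeta^2\nabla U_t\|_2\le C\|\zeta U_t\|_2$. Testing the equation for $U$ with $\zeta^2U_t$ now gives
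$$\|\zeta U_t\|_2^2\le C\|\nabla U\|_{L_2(\operatorname{supp}\zeta)}\|\zeta U_t\|_2.$$
By induction, $\partial^lu$ and $\partial_n\partial^lu$ are bounded in $L_2(Q_{1/4})$ by constants $C_l$. By (10), so are $\partial^lq$ and $\partial_n\partial^lq$.

Sobolev's embedding bounds all $\partial^lu$ and $\partial^lq$ pointwise in $Q_{1/8}$, and (10) then bounds their $x_n$-derivatives. In particular $u$, $q$ and $\partial_ju$ $(j<n)$ are Lipschitz there. Put $\xi_j=\partial_ju(0)$ for $j<n$, $\xi_n=q(0)$, and
$$\ell(x)=u(0)+\xi\cdot x-2\sum_{j<n}\xi_j\int_0^{x_n}\bar G_{nj}.$$
In $Q_\theta$ we have $|\nabla(u-\ell)|\le C\theta$ and $|\partial_tu|\le C$. Hence $|u-\ell|\le C\theta^2$, with $C$ independent of $\theta$.

*Step 4: the new planar solution.* Let $Y_k$ be the planar solution for $A_k$ with parameters $H_k(\eta_ku(0))$ and $e_n+\eta_k\xi$. Expanding $a(s,e_n+\eta_k\xi)$, we find that $U_k=\Lambda_k(Y_k)$ satisfies
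$$\int_{\eta_ku(0)}^{U_k}\Big[1+2\eta_k\sum_{j<n}\xi_jG_{k,nj}(s)+O(\eta_k^2)\Big]ds=x_n+\eta_k\,\xi\cdot x.$$
Therefore $(U_k-x_n)/\eta_k\to\ell$ uniformly, and
$$\limsup_k\eta_k^{-1}\|y_k-Y_k\|_{Q_\theta}\le\nu_0^{-1}\|u-\ell\|_{Q_\theta}\le C\theta^2.$$
This is a contradiction if $C_0>C$. ∎

When the slope is small compared with the excess, we use $\rho_A$ at a single scale.

**Lemma 3.3.** *After enlarging $C_0(n,\nu_0,\mu_0)$, the following holds. For $\theta\in(0,1/8]$ and $\kappa>0$ there is $\delta\in(0,1)$, independent of $A$, such that if $y$ is a solution in $Q_1$ with $\|y\|_{Q_1}\le1$, $\|B\|_\infty+\|f\|_\infty\le\delta$, and $\rho_A(h)\le\delta$ for some $h\in[\sqrt\delta,2\sqrt\delta]$, then*
$$E(0,\theta)\le C_0\theta^2E(0,1)+\kappa.$$

*Proof.* Take counterexamples with $\delta_k\to0$. The means of $A_k$ over the intervals $[jh_k,(j+1)h_k]$ contained in $[-L,L]$ differ by at most $2L\delta_k/h_k\le2L\sqrt{\delta_k}$. Hence a subsequence of $A_k$ converges weakly-* to a constant matrix $\bar A$.

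By (4), (5) and the energy inequality, we may assume that $y_k$ converges locally uniformly to a solution of $y_t=\operatorname{div}(\bar A\nabla y)$. By Lemma 3.1, we may assume that the minimizers for $E_k(0,1)$ converge to an affine function $\ell$. Then $\|y-\ell\|_{Q_1}\le\liminf E_k(0,1)$.

Interior estimates for constant coefficients give an affine $\ell'$ with $\|y-\ell'\|_{Q_\theta}\le C\theta^2\|y-\ell\|_{Q_1}$. By Lemma 3.1, $\ell'$ is a uniform limit of planar solutions for $A_k$. This is a contradiction for large $k$ if $C_0\ge C$. ∎

**Lemma 3.4.** *Let $0<\alpha<1$, and let $y$ be a solution with $E(z,r)\le Lr^{1+\alpha}$ for all $z$ in a cylinder $U$ and all $r\le r_0$. Then $P$ has a representative in $U$ such that, for $z,z_0\in U$ with $d=d(z,z_0)\le r_0/2$,*
$$|y(z)-Y_{y(z_0),P(z_0)}(x-x_0)|+d\,|P(z)-P(z_0)|\le CLd^{1+\alpha}.\tag{11}$$
*Moreover, $P(z)$ is the limit as $r\to0$ of the slopes of the minimizers for $E(z,r)$.*

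*Proof.* Write the minimizers at $z_0$ as $Y_{c(r),p(r)}(x-x_0)$. By Lemma 3.1,
$$|c(r)-c(r')|+r|p(r)-p(r')|\le CLr^{1+\alpha},\qquad r/2\le r'\le r.$$
Hence $p(r)$ has a limit $p(z_0)$, and $c(r)\to y(z_0)$ by continuity. The function $Y^{z_0}=Y_{y(z_0),p(z_0)}(\cdot-x_0)$ satisfies $\|y-Y^{z_0}\|_{Q_r(z_0)}\le CLr^{1+\alpha}$.

The cylinder $Q_d(x,\min(t,t_0))$ lies in both $Q_{2d}(z)$ and $Q_{2d}(z_0)$. Applying Lemma 3.1 there to $Y^z$ and $Y^{z_0}$ gives (11) with $p$ in place of $P$.

In particular $y$ is locally Lipschitz in $x$. At almost every $z_0$ it is differentiable in $x$, and either $\nabla y(z_0)=0$ or $y(z_0)$ is a Lebesgue point of $A$. In the first case $p(z_0)=0$, because $|Y_{c,p}(x)-c|\ge|p\cdot x|/\mu_0$. In the second case $\nabla y=p/a(y,p)$ at $z_0$. Thus $p=P$ almost everywhere. ∎

**Theorem 3.1.** *Let Assumptions 2.1 and 2.2 hold, and let $0<\alpha<1$, $M\ge1$. There are $\delta=\delta(n,\nu_0,\mu_0,\alpha)>0$ and $C=C(n,\nu_0,\mu_0,\alpha,M)$ such that every solution in $Q_1$ with $|y|,|B|,|f|\le M$ satisfies*
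$$\|\nabla y\|_{L_\infty(Q_{1/2})}+\|P\|_{C^\alpha(Q_{1/2})}\le C^{\,1+N_\delta(A)},\tag{12}$$
*provided that $N_\delta(A)<\infty$.*

*Proof.* Choose $\theta\le1/8$ with $2C_0\theta^2\le\theta^{1+\alpha}$, and take $\varepsilon$ from Lemma 3.2. Put $C_2=1+1/(\nu_0\varepsilon)$, and take $\delta$ from Lemma 3.3 with $\kappa=C_0\theta^2/C_2$. Let
$$L=2M/\min(\varepsilon,\delta),\qquad r_k=\theta^k\delta/(4M).$$
Fix $z\in Q_{1/2}$. Let $E_k=E(z,r_k)$, let $p_k$ be the slope of a minimizer, and put
$$X_k=E_k+Lr_k^2(1+|p_k|),\qquad \sigma_k=\min_c\|y-c\|_{Q_{r_k}(z)}+Lr_k^2.$$
Let $h_k$ be the integer power of $2$ in $[\sqrt\delta\sigma_k,2\sqrt\delta\sigma_k)$. Call $k$ *good* if $\rho_A(h_k)\le\delta$, and *bad* otherwise.

By (4), $\sigma_l\le C\theta^{\gamma(l-k)}\sigma_k$ for $l>k$. Hence each value of $h_k$ occurs at most $C$ times, and $h_k>1$ at most $C$ times. There are thus at most $C(1+N_\delta(A))$ bad indices.

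We claim that
$$E_{k+1}\le\theta^{1+\alpha}X_k\quad\text{for good }k.\tag{13}$$
Suppose first that $X_k\le\varepsilon r_k|p_k|$. Use (6) with $r=r_k$ and $\sigma=r_k|p_k|$, and put $\eta=X_k/\sigma\le\varepsilon$. Then
$$\|\tilde B\|_\infty+\|\tilde f\|_\infty\le Mr_k(1+1/|p_k|)\le M\eta/L\le\varepsilon\eta,$$
and Lemma 3.2 gives $E_{k+1}\le C_0\theta^2X_k$.

In the opposite case,
$$\sigma_k\le E_k+r_k|p_k|/\nu_0+Lr_k^2\le C_2X_k.$$
Use (6) with $r=r_k$, $\sigma=\sigma_k$ and the minimizing constant $c$. Now $\|\tilde B\|_\infty+\|\tilde f\|_\infty\le\delta$, and Lemma 3.3 gives
$$E_{k+1}\le C_0\theta^2E_k+\kappa\sigma_k\le2C_0\theta^2X_k.$$
This proves (13).

For every $k$ we have $E_{k+1}\le CE_k$ and, by Lemma 3.1, $r_k|p_{k+1}-p_k|\le CE_k$. Therefore $Z_k=\max(E_kr_k^{-1-\alpha},\,1+|p_k|)$ satisfies $Z_0\le C$ and
$$Z_{k+1}\le(1+Cr_k^{\alpha}+Cr_k^{1-\alpha})Z_k\ \ (k\text{ good}),\qquad Z_{k+1}\le CZ_k\ \ (k\text{ bad}).$$
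The factors for good $k$ have a bounded product, so $\sup_kZ_k\le C^{1+N_\delta(A)}$. Lemma 3.4 and $|\nabla y|\le|P|/\nu_0$ yield (12). ∎

**Corollary 3.1.** *If $A$ is continuous, then every solution of (3) has a continuous spatial gradient in the interior. Its normal flux is locally of class $C^\alpha$ for every $\alpha<1$.*

*Proof.* Solutions are locally bounded, so we may assume that $A$ is constant on each of two half-lines, and hence uniformly continuous. Then $\rho_A(h)\to0$ as $h\to0$, and $N_\delta(A)<\infty$ for every $\delta$. Apply Theorem 3.1 and the formula $\nabla y=P/a(y,P)$. ∎

Theorem 3.1 also covers every measurable law whose oscillation is sufficiently small in terms of $n,\nu_0,\alpha$, since then $N_\delta(A)=0$.

## 4. The Partial Regularity Theorem

In this section only Assumptions 2.1 and 2.2 are imposed.

**Lemma 4.1.** *For $0<\alpha<1$ there is $\varepsilon_1>0$, independent of $A$, with the following property. If $y$ is a solution in $Q_2$, $|p|=1$ and*
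$$\|y-Y_{c,p}\|_{Q_2}+\|B\|_\infty+\|f\|_\infty\le\varepsilon_1,$$
*then $|P-p|\le1/2$ in $Q_1$, and (11) holds there with $L=r_0=1$.*

*Proof.* Take $\theta,\varepsilon$ as in Theorem 3.1. Let $\eta_0\le\varepsilon/2$ be small, and put $\varepsilon_1=2^{-n-2}\varepsilon\eta_0$. For $z\in Q_1$ we construct planar solutions $Y_k$ with slopes $p_k$, starting from $Y_0=Y_{c,p}$, such that
$$\|y-Y_k\|_{Q_{\theta^k}(z)}\le\eta_0\theta^{k(1+\alpha)},\qquad |p_k-p|\le1/2.$$
Given $Y_k$, use (6) with $r=\theta^k$ and $\sigma=\theta^k|p_k|$, and put $\eta=\eta_0\theta^{k\alpha}/|p_k|\le\varepsilon$. Then $\|\tilde B\|_\infty+\|\tilde f\|_\infty\le2\theta^k\varepsilon_1/|p_k|\le\varepsilon\eta$, so Lemma 3.2 supplies $Y_{k+1}$.

By Lemma 3.1, $|p_{k+1}-p_k|\le C\eta_0\theta^{k\alpha}$. The bound on the slopes is therefore preserved if $\eta_0$ is small. Thus $E(z,r)\le C\eta_0r^{1+\alpha}\le r^{1+\alpha}$. Lemma 3.4 applies, and $P(z)=\lim p_k$ by Lemma 3.1. ∎

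**Theorem 4.1.** *Let $y$ be a solution in an open cylinder. There is an open set $\mathcal R$ such that $\nabla y=0$ a.e. outside $\mathcal R$, while in $\mathcal R$ the normal flux is nonzero and locally of class $C^\alpha$ for every $\alpha<1$. Within $\mathcal R$, every level set of $y(\cdot,t)$ is a $C^{1,\alpha}$ hypersurface.*

*Proof.* Let $\mathcal R$ consist of the points $z_0$ at which, for some $p\ne0$,
$$y(z)=Y_{y(z_0),p}(x-x_0)+o(d(z,z_0)).$$
At such a point, for any $\alpha$ and all small $r$, Lemma 4.1 applies in $Q_{2r}(x_0,t_0+r^2/2)$ after scaling. By (11), $\mathcal R$ is open and $P$ has the stated properties.

Near $z_0$, the derivative of $y$ in the direction $p$ is bounded below by a positive constant, so the level sets are Lipschitz graphs. For $x,x'$ on one level set, (11) gives $|P(x,t)\cdot(x'-x)|\le\mathrm{const}\,|x'-x|^{1+\alpha}$. Hence these graphs are of class $C^{1,\alpha}$.

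Almost every $z_0$ with $\xi=\nabla y(z_0)\ne0$ is an $L_2$ Lebesgue point of $\nabla y$ for the distance $d$, and has the property that $y(z_0)$ is a Lebesgue point of $A$. Fix such a point and put
$$y_r(x,t)=r^{-1}\big(y(x_0+rx,t_0+r^2t)-y(z_0)\big).$$
As $r\to0$, we have $\nabla y_r\to\xi$ in $L_{2,\mathrm{loc}}$, and the scaled laws tend to the constant $A(y(z_0))$ in $L_{1,\mathrm{loc}}$. By Poincaré's inequality for solutions, (4) and $y_r(0)=0$, the functions $y_r$ are locally bounded and equicontinuous.

Any limit has the form $\xi\cdot x+\psi(t)$ and solves the homogeneous equation with constant coefficients, so $\psi=0$. By Lemma 3.1, the scaled planar solutions with slope $a(y(z_0),\xi)\xi$ also tend to $\xi\cdot x$. Therefore $z_0\in\mathcal R$. ∎

Every sequence of controls and states satisfying (1) and (2), in particular a minimizing sequence, has a subsequence to which the next result applies.

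**Theorem 4.2.** *Let $y_k$ be uniformly bounded solutions of (3) in an open cylinder, with data $A_k$, $B=b_k(y_k)$ and $f_k$. Suppose that $A_k\to A$, $b_k\to b$ and $f_k\to f$ weakly-\* in $L_\infty$. Then a subsequence converges locally uniformly to a local solution $y$ with data $A$, $b(y)$ and $f$. The normal fluxes satisfy $P_k\to P$ in $L_{2,\mathrm{loc}}$, and locally uniformly in the set $\mathcal R$ of $y$.*

*Proof.* The first assertion follows from (4), (5), the energy inequality and the identity $b_k(y_k)\cdot\nabla y_k=\operatorname{div}\int_0^{y_k}b_k$.

Near a point of $\mathcal R$, Lemma 4.1 applies to all $y_k$ with large $k$ in one fixed cylinder. Hence the $P_k$ are bounded in $C^\alpha$ there. Any uniform limit satisfies (11) together with $y$, and so equals $P$ by Lemma 3.1.

For a test function $\chi\ge0$,
$$\iint\chi A_k(y_k)\nabla y_k\cdot\nabla y_k=\iint\Big[\frac{y_k^2}2\chi_t+D^2\chi:\!\int_0^{y_k}\!sA_k\,ds+\nabla\chi\cdot\!\int_0^{y_k}\!sb_k\,ds+f_ky_k\chi\Big].$$
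The right side converges to the corresponding expression for $y$. Thus $\limsup\iint\chi|\nabla y_k|^2\le C\iint\chi|\nabla y|^2$.

Given a compact set $K$, we can choose $\chi=1$ near $K\setminus\mathcal R$ with $\iint\chi|\nabla y|^2$ arbitrarily small, by Theorem 4.1. Together with uniform convergence on the rest of $K$, this proves convergence in $L_2(K)$. ∎

Thus oscillating controls produce no new effective conductivity, in contrast with [2]. Since $p\mapsto p/a_k(s,p)$ is uniformly Lipschitz, their effect on the gradient is explicit:
$$\nabla y_k-P/a_k(y_k,P)\to0\quad\text{in }L_{2,\mathrm{loc}}.$$

## 5. The Gradient Bound on the Control Set

Let $\tau\ge0$ and $v_0=(v_{ik})\in l_2$, and put
$$\lambda_i(s,v_0)=v_{i0}+\sum_{k\ge1}k^{-\tau}v_{ik}\cos\frac{k\pi(s-r_1)}{r_2-r_1}.\tag{14}$$
A control and a corresponding weak solution of (1) form an *admissible pair* if (2) holds. For $\tau=1/2$ the admissible laws need not be continuous.

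**Theorem 5.1.**

*(i) Let $\tau\ge1/2$ and let $\Omega'\subset\Omega$ be compact. There is $C$, independent of $R_0$, such that every admissible pair satisfies*
$$\|\nabla y\|_{L_\infty(\Omega')}\le e^{C(1+R_0^2)}.$$

*(ii) For each $n\ge2$ there are $D,T,\Omega',\nu_0,\mu_0,r_1,r_2$ and bounded $\phi,g$ such that, with $B_i=f=0$, the following holds for all large $R_0$. If $\tau=1/2$, some admissible pair has $\|\nabla y\|_{L_\infty(\Omega')}\ge e^{cR_0^2}$, where $c>0$ is independent of $R_0$. If $\tau<1/2$, some admissible pair has $\nabla y\notin L_\infty(\Omega')$.*

*Proof.* (i) Put $\mu(t)=\min(t,1/t)$. The means of $\cos(\xi s+\varphi)$ over adjacent intervals of length $h$ differ by at most $4\mu(\xi h)$. Also $\sum_kk^{-1}\mu(kh)\le3$ for $h\le1$. By the Cauchy–Bunyakovskii inequality,
$$\rho_A(h)^2\le C\sum_{i}\sum_{k\ge1}v_{ik}^2\,\mu(kh).$$
Since $\sum_j\mu(k2^{-j})\le4$, we get $\sum_{j\ge0}\rho_A(2^{-j})^2\le CR_0^2$. Hence $N_\delta(A)\le CR_0^2/\delta^2$. Cover $\Omega'$ by small cylinders and apply Theorem 3.1, using (6) with $\sigma=1$.

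(ii) We start from a self-similar solution of the type constructed in [7, 8]. The equation $\zeta W''+(n/2-\zeta)W'+W/4=0$ has Kummer's solutions $W_1=M(-\frac14,\frac n2,\zeta)$ and $W_2=U(-\frac14,\frac n2,\zeta)$, see [14, Ch. 13]. They have the following properties.

- $W_1(0)=1$ and all other Taylor coefficients of $W_1$ are negative. So $W_1$ has exactly one positive zero $\zeta_1$, and $W_1'(\zeta_1)<0$.
- $W_2'>0$, and $W_2\to-\infty$ as $\zeta\to0$ because $n\ge2$. At infinity, $W_2\sim\zeta^{1/4}$ and $W_2'=O(\zeta^{-3/4})$. So $W_2$ has exactly one positive zero $\zeta_2$.

Put $\Theta(\xi)=-c_1W_1(\zeta_1\xi)$ for $\xi\le1$ and $\Theta(\xi)=W_2(\zeta_2\xi)$ for $\xi\ge1$, where $c_1>0$ makes $\Theta$ of class $C^1$. Let $D=K_1$, $T=1$ and
$$u=(1-t)^{1/4}\,\Theta\Big(\frac{|x|^2}{4(1-t)}\Big).$$
Let $\lambda^*(s)=1/\zeta_1$ for $s<0$ and $\lambda^*(s)=1/\zeta_2$ for $s\ge0$. Let $\nu_0\le\mu_0$ be these two values, and put $\Lambda^*(s)=\int_0^s\lambda^*$.

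We have $u_t=\lambda^*(u)\Delta u$ in each phase, and $u$ is $C^1$ across the interface. Moreover $|\nabla u|\le C(|x|^2+1-t)^{-1/4}$. Thus $y^*=(\Lambda^*)^{-1}(u)$ solves (1) with all $\lambda_i=\lambda^*$ and with bounded data $\phi,g$. It is parabolically homogeneous of degree $1/2$ about $z^*=(0,1)$. Its gradient is therefore unbounded in $\Omega'=\overline{Q_{1/2}(z^*)}$.

For $0<h\le1/2$, let $\lambda_h$ be continuous, linear on $[-h,h]$, and equal to $\lambda^*$ elsewhere. Schauder's theorem gives a solution $y_h$ of (1) with this law and the same $\phi,g$. By the $L_\infty$ estimate for linear Neumann problems with measurable coefficients [12, 15], the $y_h$ are uniformly bounded. Choose $r_2=-r_1\ge1$ larger than all $|y_h|$ and $|y^*|$.

The cosine coefficients of $\lambda^*$ are $O(1/k)$. For $\tau<1/2$ it therefore has the form (14) with $v_0\in l_2$, which proves the last assertion.

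The cosine coefficients of $\lambda_h$ are $O(\min(k^{-1},h^{-1}k^{-2}))$. For $\tau=1/2$ its control thus satisfies
$$\|v_0\|_{l_2}^2\le C\log(1/h).\tag{15}$$
Let $\Lambda_h(s)=\int_0^s\lambda_h$ and $w=\Lambda_h(y_h)-\Lambda^*(y^*)$. Testing the difference of the two equations with $\int_t^1w\,dt'$ gives $\iint(y_h-y^*)w\le0$. Since $|\Lambda_h-\Lambda^*|\le Ch$, it follows that $\|y_h-y^*\|_{L_2(\Omega)}\le Ch$.

By homogeneity, the root mean square over $Q_r(z^*)$ of $y^*$ minus its spatial mean equals $c_2r^{1/2}$, with $c_2>0$. Hence
$$c_2r^{1/2}\le2r\|\nabla y_h\|_{L_\infty(\Omega')}+Chr^{-(n+2)/2},\qquad r\le1/2.$$
Taking $r=h^{1/(n+3)}$, we obtain $\|\nabla y_h\|_{L_\infty(\Omega')}\ge c_3h^{-1/(2n+6)}$ for small $h$. By (15) we may take $h=e^{-R_0^2/C}$. ∎

For each fixed $\delta$ we have $N_\delta(\lambda_hI)=O(\log(1/h))$. The exponential dependence on $N_\delta$ in (12) therefore cannot be improved in general.

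## 6. The Boundary Counterexample

Corollary 3.1 does not extend to the boundary, even for nearly isotropic laws.

**Theorem 6.1.** *Let $n=2$ and $0<\kappa<1$. There are continuous functions $\lambda_1,\lambda_2$ with values in $[1-\kappa,1+\kappa]$, and a bounded weak solution of $\sum_i\partial_i[\lambda_i(y)\partial_iy]=0$ in a half-disc, with zero flux on the flat side, whose gradient is unbounded in every neighbourhood of the centre.*

*Proof.* Take $\lambda_{1,2}=1\pm b$ and rotate the axes by $\pi/4$, so that the law becomes
$$A=\begin{pmatrix}1&b\\ b&1\end{pmatrix}.$$
Let $U=\{|x|<1,\ x_1>0,\ x_2>0\}$. For a Borel function $b:[0,1]\to[0,\kappa]$, let $\Sigma(b)$ be the set of weak solutions in $U$ with values in $[0,1]$, zero flux on $\{x_2=0\}$, and $y=x_1$ on the rest of $\partial U$.

For continuous $b$ this set is nonempty, by Schauder's theorem and the maximum principle. If $b_j\to b$ a.e. and $y_j\in\Sigma(b_j)$, a subsequence of $y_j$ converges weakly in $H^1(U)$ to an element of $\Sigma(b)$. This follows from the energy bound and the identity $b_j(y_j)\nabla y_j=\nabla\int_0^{y_j}b_j$.

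Let $\mathcal X$ be the space of continuous $b:[0,1]\to[0,\kappa]$ with $b(0)=0$. It is complete in the uniform metric. Let $F_k$ consist of those $b\in\mathcal X$ for which some $y\in\Sigma(b)$ satisfies $|\nabla y|\le k$ in $U\cap K_{1/k}$. By the preceding paragraph, $F_k$ is closed.

Suppose that $F_k$ contains a closed ball with centre $b$ and radius $\eta\in(0,\kappa)$. Then it contains $b_j(s)=\max(b(s),\min(\eta,js))$ for all $j$. In the limit we obtain $y\in\Sigma(\max(b,\eta))$ that is Lipschitz near the origin. It vanishes at the origin and is positive in $U$ by the strong maximum principle.

Near the origin, $y$ solves the problem with the constant coefficient $b=\eta$. A linear change of variables makes it harmonic in a sector of angle $\vartheta=\arccos(-\eta)>\pi/2$, with zero values on one side and zero normal derivative on the other. Measure the polar angle $\varphi$ from the first side. The function
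$$\int_0^\vartheta y(r,\varphi)\sin\frac{\pi\varphi}{2\vartheta}\,d\varphi$$
is a positive bounded solution of Euler's equation, so it is a positive multiple of $r^{\pi/(2\vartheta)}$. This contradicts $y=O(r)$.

Thus each $F_k$ is nowhere dense, and by Baire's theorem some $b\in\mathcal X$ lies in none of them. Take $y\in\Sigma(b)$. Extend $b$ as an odd function of $s$, and $y$ as an odd function of $x_1$. With $J=\operatorname{diag}(-1,1)$ we have $A(-s)=JA(s)J$. Hence the extension solves the equation in the upper half-disc, with zero flux on its flat side. ∎

## 7. Conclusion

For conductivities that depend only on the state, the interior gradient is controlled by the number of scales at which their adjacent averages differ. Continuity is sufficient for a continuous gradient inside the domain, but not for a bounded gradient at the boundary. For the cosine controls (14) and $n\ge2$, the exponent $\tau=1/2$ is critical, and the best general bound there grows exponentially in $R_0^2$. We have not determined the largest admissible $\delta$ in Theorem 3.1, or the size of the exceptional set in Theorem 4.1.
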